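# On the maximal number of extreme points of a belief function with a given number of focal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a belief function is its number of focal sets, while the cost of many inferences depends on the number of extreme points of its credal set. We determine how large the second number can be in terms of the first. The counting vectors of Montes and Destercke show that $m$ focal sets on $n$ elements give at most $\binom{n+m-1}{m}$ extreme points. We prove that, as $n$ and $m$ tend to infinity, this bound is attained up to a factor $e^{o(\min\{n,m\})}$ if and only if $m=o(n^2)$. We also treat $k$-additive belief functions. For fixed $k\ge2$, when $m/n\to\infty$ and $m=o(n^2)$, their maximal number of extreme points is $((c_k+o(1))m/n)^n$, with explicit constants $c_k$ that increase from $2$ towards $e$.

## 1. Introduction

Belief functions are widely used in imprecise probability because a short list of focal sets can describe a complicated credal set. Some computations, such as inference in credal networks [5], work with the extreme points of that set. It is therefore natural to ask how many extreme points a short list can produce.

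The known answers either disregard the length of the list or fix its structure. On an $n$-element space the maximum is $n!$, for belief functions [6] and even for coherent lower probabilities [19]. For possibility measures it is $2^{n-1}$ [13, 17], and maxitive p-boxes are studied in [15]. Montes and Destercke [14] proved that the maximum for p-boxes is a Pell number, of order $(1+\sqrt2)^n$. They also showed that a belief function has $n!$ extreme points exactly when all pairs are focal. Both results rest on their description of extreme points by counting vectors.

These results leave open the maximum $B(n,m)$ over all belief functions with at most $m$ focal sets. In combinatorial terms, this is the maximal number of vertices of a hypergraphic polytope, or of acyclic orientations of a hypergraph, with $m$ hyperedges [1, 16]. The corresponding problem for graphs goes back to Linial [11]; see also [2, 9]. We know of no earlier sharp result for hypergraphs.

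Counting vectors give $B(n,m)\le\binom{n+m-1}{m}$ at once. This looks wasteful, since it counts every lattice point of a simplex as a possible vertex. Our main result (Theorem 11) is that, as $n,m\to\infty$, the bound is sharp up to a factor $e^{o(\min\{n,m\})}$ precisely when $m=o(n^2)$. Our second result (Theorem 14) finds the sharp exponential constant for focal sets with at most $k$ elements, when $k$ is fixed, $m/n\to\infty$ and $m=o(n^2)$.

The constructions are random, and they borrow two ideas from coding theory. One is Luby's soliton distribution [12]; the case $m=o(n)$ is a short deduction from his theorem. The other is spatial coupling, with its description by wave profiles [7, 10].

Section 2 describes extreme points by layerings. Section 3 contains the constructions, and Section 4 proves the main theorem. Section 5 deals with $k$-additive belief functions. All logarithms are natural.

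## 2. Extreme points of belief functions

### 2.1. Basic definitions

Let $\mathcal X$ have $n$ elements. Nonempty sets $E_1,\dots,E_m\subseteq\mathcal X$, with positive masses $b_1,\dots,b_m$ of sum one, define a belief function and a credal set:
$$\mathrm{Bel}(A)=\sum_{j:E_j\subseteq A}b_j,\qquad \mathcal M(\mathrm{Bel})=\{P: P(A)\ge \mathrm{Bel}(A)\ \ \forall A\subseteq\mathcal X\}.$$
We allow repetitions in the family $\mathcal F=(E_1,\dots,E_m)$, so Bel has at most $m$ focal sets.

Given a permutation $\sigma$ of $\mathcal X$, each $E_j$ *selects* its first element $s_\sigma(j)$. We call the map $s_\sigma$ a *selection*. The extreme points of $\mathcal M(\mathrm{Bel})$ are the probabilities $P_\sigma=\sum_j b_j\delta_{s_\sigma(j)}$ [4, 6]. The *counting vector* $v^\sigma$ records how many sets select each element. The next lemma is essentially [14, Prop. 2].

**Lemma 1.** *The equalities $P_\sigma=P_{\sigma'}$, $s_\sigma=s_{\sigma'}$ and $v^\sigma=v^{\sigma'}$ are equivalent.*

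*Proof.* Suppose $P_\sigma=P_{\sigma'}$, and let $h(x)$ be the position of $x$ in $\sigma$. Then
$$\sum_j b_j\big(h(s_{\sigma'}(j))-h(s_\sigma(j))\big)=0.$$
Every term is nonnegative, so $s_\sigma=s_{\sigma'}$. The same argument with all $b_j=1$ applies to counting vectors. The other implications are immediate. $\square$

Write $\mathrm{ext}(\mathcal F)$ for the number of selections, and put $\mathrm{ext}(\mathcal F)=0$ if some $E_j$ is empty. Then $B(n,m)$ is the maximum of $\mathrm{ext}(\mathcal F)$ over families of $m$ subsets of $\mathcal X$. It is nondecreasing in $n$ and in $m$. For any random family of $m$ subsets,
$$B(n,m)\ge \mathbb E\,\mathrm{ext}(\mathcal F).\tag{1}$$

A belief function is *$k$-additive* [8] when its focal sets have at most $k$ elements. We denote the corresponding maximum by $B_k(n,m)$.

A counting vector has nonnegative integer entries of sum $m$, which gives the following bound.

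**Corollary 2.** $B(n,m)\le\binom{n+m-1}{m}$.

### 2.2. A characterization by layerings

To count selections we use a version of the Cartier–Foata normal form [3]. Assume that all the $E_j$ are nonempty. Given an ordered partition $(A_1,\dots,A_r)$ of $\mathcal X$ into nonempty *layers*, the *first layer* of $E_j$ is the first one that it meets.

*Definition 3.* The partition is a *layering* of $\mathcal F$ if:

- (L1) every $E_j$ has exactly one element in its first layer;
- (L2) for $i\ge1$, every element of $A_{i+1}$ belongs to some $E_j$ whose first layer is $A_i$.

A selection can be *peeled* as follows. At stage $i$, let $A_i$ consist of the remaining elements $x$ that are selected by every remaining set containing $x$. Delete $A_i$ and the sets that meet it, and continue.

**Proposition 4.** *Peeling is a bijection from selections to layerings. Every permutation that lists $A_1,\dots,A_r$ in this order induces the corresponding selection.*

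*Moreover, let $v$ be the counting vector, and let $d_x$ be the number of sets containing $x$ that remain at stage $i$. Then $v_x\le d_x$ for every remaining $x$, with equality exactly on $A_i$.*

*Proof.* Peel $s_\sigma$. Remaining sets contain only remaining elements, so the first remaining element in $\sigma$ belongs to $A_i$. The layers are therefore nonempty.

A set deleted at stage $i$ selects each of its elements in $A_i$, so it has exactly one. This proves (L1), and shows that the partition determines the selection. If $x\in A_{i+1}$, some set present at stage $i$ contains $x$ without selecting it. That set is absent at stage $i+1$, which proves (L2).

Conversely, take a layering. By (L1), all permutations listing the layers in order induce the same selection. Peeling this selection returns the layering, by induction on the stage: at stage $i$ the elements of $A_i$ qualify by (L1), and those of later layers do not, by (L2).

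Finally, deleted sets select deleted elements. Hence the $v_x$ sets that select a remaining element $x$ are all still present, which gives the last assertion. $\square$

*Example 5.* Take the focal sets $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. Under the permutation $(1,4,2,3)$ they select $1$, $2$ and $4$. The counting vector is $(1,1,0,1)$, and the layering is $(\{1,4\},\{2\},\{3\})$. ♦

## 3. Belief functions with many extreme points

We give one construction for each of the cases $m/n\to\alpha\in(0,\infty)$, $m/n\to0$ and $m/n\to\infty$.

### 3.1. A linear number of focal sets

The first construction is a blurred version of a nested family. Elements and sets are arranged along a line, and an element becomes more likely to belong to a set as it moves further along the line.

**Proposition 6.** *If $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, then*
$$\liminf \frac1n\log B(n,m)\ge(1+\alpha)\log(1+\alpha)-\alpha\log\alpha .$$

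*Proof.* Fix $\delta>0$ and positive integers $K$ and $T>2K$. Put $c=\delta(1+\alpha)/\alpha$. For integers $|a|\le K$, define
$$t_a=e^{\delta a},\qquad Z=\sum_a\delta t_ae^{-t_a},\qquad f_a=\frac{\delta t_ae^{-t_a}}{Z},\qquad \mu=\sum_af_at_a .$$
Let $\ell=\sum_a f_a\log t_a$. The entropy of $(f_a)$ is
$$H=-\log\delta+\log Z-\ell+\mu .$$

Take $T$ groups of $W$ elements and $T$ groups of $\alpha W$ sets, where $W\sim n/T$ is chosen so that there are at most $n$ elements and $m$ sets. We omit integer roundings, which change the logarithms below by $o(W)$. Independently for all pairs, put an element of group $\tau$ in a set of group $\tau'$ with probability
$$1-\exp\big(-c\,e^{\delta(\tau-\tau')}/W\big).$$

Consider the following assignments to layers numbered from $1-K$ to $T+K$. For each $a$:

- a proportion $f_a$ of the elements of group $\tau$ goes to layer $\tau-a$;
- a proportion $f_a$ of the sets of group $\tau'$ goes to layer $\tau'+a$.

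Give these elements and sets the *weight* $t_a$. The number of assignments is $\exp((1+\alpha)TWH+o(W))$.

Let $\mu_iW$ be the total weight of the elements in layer $i$, and $\alpha\nu_iW$ that of the sets. We have $\mu_i=\nu_i=\mu$ except in at most $4K$ layers. In those layers, $\mu_i$ and $\nu_i$ lie between $\min_a f_at_a$ and $\mu$.

An element of weight $t$ in layer $i$ lies outside a set of weight $t'$ in layer $j$ with probability
$$\exp\big(-c\,tt'e^{\delta(i-j)}/W\big).$$
Call an assignment *valid* if:

- (a) every set assigned to layer $j$ has exactly one element in layer $j$ and none in earlier layers;
- (b) every element outside the first layer belongs to a set assigned to the preceding layer.

A valid assignment gives a layering. Different valid assignments give different layerings, since each set is assigned to its first layer. Conditions (a) and (b) concern disjoint collections of pairs, so they are independent.

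Using $e^y-1\ge y$, the probability of (a) is at least
$$\exp\Big(-c\alpha W\sum_{i\le j}\mu_i\nu_je^{\delta(i-j)}\Big)\prod_{\text{sets}}c\,t'\mu_j ,$$
where $t'$ and $j$ are the weight and layer of the set. The sum in the exponent is at most $(T+2K)\mu^2/(1-e^{-\delta})$.

An element of weight $t$ in layer $i+1$ satisfies (b) with probability $1-e^{-y}$, where $y=c\alpha e^\delta t\nu_i$. These events are independent, and
$$1-e^{-y}\ge ye^{-y}\ge c\alpha t\nu_i\exp(-c\alpha e^\delta\mu t).$$

Multiplying these estimates, (1) gives $\log B(n,m)\ge W(T\Lambda-O(1))-o(W)$. The $O(1)$ accounts for the exceptional layers and does not depend on $T$, and
$$\Lambda=(1+\alpha)H+\alpha\big(\log(c\mu)+\ell\big)+\big(\log(c\alpha\mu)+\ell\big)-c\alpha\mu^2\Big(e^\delta+\frac1{1-e^{-\delta}}\Big).$$
Letting $n\to\infty$ and then $T\to\infty$, the lower limit in the statement is at least $\Lambda$. The terms in $\ell$ cancel, leaving
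$$\Lambda=\log\alpha+(1+\alpha)\Big[\log\frac{1+\alpha}{\alpha}+\log(Z\mu)+\mu-\mu^2\delta\Big(e^\delta+\frac1{1-e^{-\delta}}\Big)\Big].$$

Now let $K\to\infty$ and then $\delta\to0$. By convergence of Riemann sums, $Z\to\int_0^\infty e^{-t}dt=1$ and $Z\mu\to\int_0^\infty te^{-t}dt=1$. Hence $\Lambda\to\log\alpha+(1+\alpha)\log\frac{1+\alpha}\alpha$, as required. $\square$

### 3.2. A sublinear number of focal sets

Call $m$ subsets of $\{1,\dots,m\}$ *triangular* if they can be ordered as $Z_1,\dots,Z_m$ so that each $Z_i\setminus(Z_1\cup\dots\cup Z_{i-1})$ is a singleton. We use the following form of Luby's theorem on LT codes [12].

*For each $m$ there are a distribution on the subsets of $\{1,\dots,m\}$ and an integer $M=m+o(m)$ such that, with probability at least $1/2$, among $M$ independent samples there are $m$ that are triangular.*

**Proposition 7.** *If $m\to\infty$ and $m/n\to0$, then $B(n,m)\ge\binom{n+m-1}{m}e^{-o(m)}$.*

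*Proof.* Let $p$ be the probability that $m$ independent samples from Luby's distribution are triangular. The union bound gives $\binom Mm p\ge1/2$, so $p\ge e^{-o(m)}$.

Draw an independent sample $Z_x$ for each $x\in\mathcal X$, and put $E_j=\{x:j\in Z_x\}$. Suppose that the samples indexed by an $m$-element set $Y\subseteq\mathcal X$ are triangular. A permutation that starts with $Y$, in the triangular order, has counting vector $1_Y$. By Lemma 1 and (1), $B(n,m)\ge\binom nm p$. Finally,
$$\binom{n+m-1}{m}\Big/\binom nm\le\Big(\frac{n+m}{n-m}\Big)^m=e^{o(m)}.\qquad\square$$

### 3.3. A superlinear number of focal sets

We now divide the elements into $N$ types. A polynomial $\Omega$ specifies the types in a random focal set, and functions $u_\tau$ specify how the types are distributed among the layers. One type suffices for the main theorem, but Section 5 needs many.

**Proposition 8.** *Fix a polynomial $\Omega(u_1,\dots,u_N)$ of degree at most $k$, with nonnegative coefficients, no constant term and $\Omega(1,\dots,1)=1$. Assume that each $u_\tau^2$ has a positive coefficient. Fix $C^1$ functions $u_\tau:\mathbb R\to(0,1)$ with positive derivatives and with limits $0$ at $-\infty$ and $1$ at $+\infty$. Put $\psi_\tau(t)=N\,\partial_\tau\Omega(u(t))$.*

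*If $m/n\to\infty$ and $m/n^2\to0$, then*
$$\liminf\Big(\frac1n\log B_k(n,m)-\log\frac mn\Big)\ge\frac1N\sum_{\tau=1}^N\int_{\mathbb R}u_\tau'\log\frac{\psi_\tau'}{u_\tau'}\,dt .\tag{2}$$

*Proof.* **Reduction to a finite sum.** Let $(w_{\tau p})$, for $\tau\le N$ and $p\le R$, be a positive array with $\sum_pw_{\tau p}=1$ for every $\tau$. Let $u^p$ be the vector with entries $\sum_{p'<p}w_{\tau p'}$, and define
$$\rho_{\tau p}=N\sum_{\tau'}\partial_\tau\partial_{\tau'}\Omega(u^p)\,w_{\tau'p},\qquad J(w)=\frac1N\sum_{\tau,p}w_{\tau p}\log\frac{\rho_{\tau p}}{w_{\tau p}} .$$
Because of the terms $u_\tau^2$, the ratios $\rho_{\tau p}/w_{\tau p}$ have a positive lower bound that depends only on $\Omega$.

It suffices to show that the left side of (2) is at least $J(w)$. Indeed, take $w_{\tau p}=u_\tau(t_p)-u_\tau(t_{p-1})$ for a subdivision $-\infty=t_0<\dots<t_R=\infty$. As the subdivision is refined, the step functions $\rho_{\tau p}/w_{\tau p}$ converge pointwise to $\psi_\tau'/u_\tau'$. Fatou's lemma for the probability measures $u_\tau'\,dt$ then gives (2). Since $J$ is continuous, we may assume that $w$ is rational.

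**The random family.** Fix a positive integer $s$ such that all the $sw_{\tau p}$ are integers. Put $L=\lfloor n/(Ns)\rfloor$ and use $sL$ elements of each type. Their total number is $n'=NsL=n-O(1)$.

Generate $m$ sets independently, as follows. Choose a monomial of $\Omega$ with probability equal to its coefficient. For each of its factors $u_\tau$, draw independently a uniform element of type $\tau$. The elements drawn form a nonempty set of size at most $k$.

**Candidate layerings.** A *candidate* is an ordered partition made of the *phases* $p=R,R-1,\dots,1$, in this order. Phase $p$ consists of $L$ layers, each containing $sw_{\tau p}$ elements of every type $\tau$. Since $(j/e)^j\le j!\le ej(j/e)^j$ for $j\ge1$, the number of candidates is
$$\prod_\tau\frac{(sL)!}{\prod_p\big((sw_{\tau p})!\big)^L}\ \ge\ (es)^{-NRL}\prod_{\tau,p}\Big(\frac L{w_{\tau p}}\Big)^{sw_{\tau p}L}.\tag{3}$$

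Fix a candidate $(A_i)$. A random set is a *parent* of $x\in A_{i+1}$ if its intersection with $A_1\cup\dots\cup A_{i+1}$ is $\{x,y\}$ for some $y\in A_i$. It is *neutral* if no two of its draws lie in the same layer or in consecutive layers. A parent is not neutral, and it is the parent of only one element.

Suppose that every element outside $A_1$ has exactly one parent, and that all other sets are neutral. Then the candidate is a layering. We bound the probability of this event from below.

A set fails to be neutral with probability at most $3k^2/L=O(1/n)$.

Next, let $x$ have type $\tau$ and lie in phase $p$, but not in the first layer of that phase. A set is a parent of $x$ whenever one draw is $x$, one lies in the preceding layer, and all the others lie in the phases $p'<p$. The probability of this is
$$\frac1{sL}\sum_{\tau'}\partial_\tau\partial_{\tau'}\Omega(u^p)\frac{w_{\tau'p}}L=\frac{\rho_{\tau p}}{n'L}.$$
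There are $O(1)$ other elements outside $A_1$. For each of them, the monomial $u_\tau^2$ gives a parent probability of order at least $n^{-2}$.

The parents can be allocated to distinct indices in at least $(m-n)^{n'-|A_1|}$ ways, and different allocations give disjoint events. The hypotheses on $m$ imply
$$(1-n/m)^n=e^{-o(n)},\qquad (1-O(1/n))^m=e^{-o(n)}.$$
The $O(1)$ exceptional elements, including those of $A_1$, contribute a factor $e^{O(\log n)}$. So the candidate is a layering with probability at least
$$e^{-o(n)}\prod_{\tau,p}\Big(\frac{m\rho_{\tau p}}{n'L}\Big)^{sw_{\tau p}L}.\tag{4}$$

Multiplying (3) by (4), and taking expectations as in (1), gives
$$\frac1n\log B_k(n,m)\ge\log\frac mn+J(w)-\frac{R\log(es)}s-o(1).$$
Since $s$ can be arbitrarily large, the proof is complete. $\square$

**Corollary 9.** *If $m/n\to\infty$ and $m/n^2\to0$, then $B(n,m)\ge(em/n)^ne^{-o(n)}$.*

*Proof.* Apply Proposition 8 with $N=1$ and the truncated soliton distribution
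$$\Omega(u)=\frac uk+\sum_{j=2}^k\frac{u^j}{j(j-1)} .$$
The right side of (2) is $\int_0^1\log(1+u+\dots+u^{k-2})\,du$. As $k\to\infty$, it increases to $-\int_0^1\log(1-u)\,du=1$. $\square$

## 4. The maximal number of extreme points

### 4.1. A quadratic number of focal sets

We first show that the range of Corollary 9 cannot be enlarged. Layerings with few layers use up too many permutations. Layerings with many layers require an unlikely counting vector.

**Proposition 10.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all $m\ge\varepsilon n^2$,*
$$B(n,m)\le e^{-cn}\binom{n+m-1}m .$$

*Proof.* We have $\binom{n+m-1}m\ge(m/n)^{n-1}$. For $m>n^2$ the result follows from $B(n,m)\le n!$. So assume $\varepsilon n^2\le m\le n^2$, fix a family of $m$ nonempty sets, and put $K=\lceil6/\varepsilon\rceil$.

**At most $n/K$ layers.** By Proposition 4 and convexity, the selection of such a layering is induced by at least
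$$\prod_i|A_i|!\ge\prod_i(|A_i|/e)^{|A_i|}\ge(K/e)^n$$
permutations. The number of these layerings is therefore at most $n!(e/K)^n\le(\varepsilon n/2)^n$. This is exponentially smaller than $(\varepsilon n)^{n-1}$.

**More than $n/K$ layers.** Put $h=\lfloor n/K\rfloor$ and $z=m/(m+n)$. Let the $v_x$ be independent, with $\Pr(v_x=j)=(1-z)z^j$ for $j\ge0$. Run the following process, in which $d_x$ is the number of remaining sets containing $x$. At stage $i$:

- if $v_x>d_x$ for some remaining $x$, stop, and put $N_i=N_{i+1}=\dots=0$;
- otherwise, delete the elements with $v_x=d_x$ and the sets containing them, and let $N_i$ be the number of elements just deleted that have $v_x\ge1$.

Suppose that $v$ is the counting vector of a layering with more than $n/K$ layers. By Proposition 4 the process produces that layering, and by (L2) we have $N_1,\dots,N_h\ge1$.

Condition on the earlier stages and on not stopping at stage $i$. This imposes only a separate upper bound on each remaining $v_x$, so these variables are still independent. If $d_x\ge1$, the conditional probability of $v_x=d_x$ is either zero or
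$$\frac{z^{d_x}}{1+z+\dots+z^{d_x}}\le\frac12 .$$
Thus $N_i$ is a sum of independent Bernoulli variables with parameters at most $1/2$. Let $\lambda$ be its mean, and put $\gamma=4^{-4K}/(2K)$. There are two cases.

- If $\lambda\ge4K$, then $\mathbb E\,e^{-\gamma N_i}\le e^{-\lambda\gamma/2}\le e^{-2\gamma K}$.
- If $\lambda<4K$, then $\Pr(N_i=0)\ge4^{-\lambda}\ge2\gamma K$, so $\Pr(N_i\ge1)\le e^{-2\gamma K}$.

In both cases, the conditional expectation of $1_{\{N_i\ge1\}}e^{-\gamma N_i}$ is at most $e^{-2\gamma K}$. Since $\sum_iN_i\le n$, iterating gives
$$\Pr(N_1,\dots,N_h\ge1)\le e^{\gamma n-2\gamma Kh}\le e^{1-\gamma n}.$$

Every vector of sum $m$ has probability $z^m(1-z)^n$. By the standard entropy bound for binomial coefficients,
$$z^{-m}(1-z)^{-n}\le(m+n+1)\binom{m+n}m=O(n^3)\binom{n+m-1}m .$$
By Lemma 1, the number of layerings in this case is at most $O(n^3)e^{-\gamma n}\binom{n+m-1}m$. Adding the two cases proves the result. $\square$

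### 4.2. The main theorem

**Theorem 11.** *For all $n$ and $m$ we have $B(n,m)\le\binom{n+m-1}m$. Along any sequence with $\min\{n,m\}\to\infty$,*
$$B(n,m)=\binom{n+m-1}m\,e^{-o(\min\{n,m\})}$$
*holds if and only if $m=o(n^2)$.*

*Proof.* The inequality is Corollary 2.

Suppose $m=o(n^2)$. By passing to subsequences, it suffices to treat the case $m/n\to\alpha\in[0,\infty]$.

- For $\alpha=0$, use Proposition 7.
- For $0<\alpha<\infty$, use Proposition 6. By Stirling's formula, its right side is the limit of $\frac1n\log\binom{n+m-1}m$.
- For $\alpha=\infty$, use Corollary 9 and $\binom{n+m-1}m\le(e(n+m)/n)^n=(em/n)^ne^{o(n)}$.

If $m$ is not $o(n^2)$, then $m\ge\varepsilon n^2$ along a subsequence, for some $\varepsilon>0$. Proposition 10 excludes the asymptotic equality along that subsequence. $\square$

*Remark 12.* A possibility measure has at most $n$ focal sets and at most $2^{n-1}$ extreme points. Theorem 11 shows that $n$ unrestricted focal sets can give $(4+o(1))^n$. A p-box has at most $2n-1$ focal sets and $O((1+\sqrt2)^n)$ extreme points, while $2n-1$ unrestricted focal sets can give $(27/4+o(1))^n$.

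Theorem 11 also holds for 2-monotone lower probabilities with at most $m$ nonzero Möbius coefficients. Their extreme points are again the $P_\sigma$, now with signed masses [4, 18], so there are at most as many of them as selections. ♦

## 5. Extreme points of $k$-additive belief functions

If focal sets have at most $k$ elements, an element belongs on average to at most $km/n$ of them. This limits the entries of the counting vectors. We show that, for $m/n\to\infty$ and $m=o(n^2)$, it is the only additional restriction that affects the exponential rate. For $k\ge2$, define
$$c_k=\min_{\theta\ge0}\int_0^ke^{\theta(1-y)}\,dy .$$
Thus $c_2=2$, $c_3\approx2.52$ and $c_4\approx2.66$.

To attain $c_k$ we place the types of Proposition 8 along a line, and let the layers pass through them as a wave. General existence results for such waves appear in [10]. For an exponential kernel, the profile we need can be constructed directly.

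**Lemma 13.** *Let $k\ge3$. There is a smooth function $S:\mathbb R\to(0,1)$, with limits $0$ at $-\infty$ and $1$ at $+\infty$, with $S'>0$, and with $S'$ and $S''$ bounded, such that the functions*
$$g(x)=\int_0^\infty e^{-y}S(x-y)\,dy,\qquad \psi(x)=\int_0^\infty e^{-y}\,k\,g(x+y)^{k-1}dy\tag{5}$$
*satisfy $\int_{\mathbb R}S'\log(\psi'/S')\,dx=\log c_k$.*

*Proof.* The integral defining $c_k$ is convex in $\theta$, has negative derivative at $0$, and tends to infinity. So its minimizer $\theta$ is positive. Consequently the density $e^{\theta(1-y)}/c_k$ on $[0,k]$ has mean $1$ and entropy $\log c_k$. Its distribution function and quantile function are
$$\Phi(y)=\frac{1-e^{-\theta y}}{1-e^{-\theta k}},\qquad Q(u)=-\frac1\theta\log\big(1-(1-e^{-\theta k})u\big).$$
Put $V(u)=\int_0^uQ$. Since the mean is $1$, we have $V(1)=1$ and $\int_0^k\Phi=k-1$.

We first check that
$$V(u)>u^k\qquad(0<u<1).\tag{6}$$
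The function $Q(u)/u^{k-1}$ is a positive combination of integer powers of $u$, including negative ones. It is therefore strictly convex on $(0,1]$ and tends to infinity at $0$. It equals $k$ at $1$. Hence $Q(u)-ku^{k-1}$ is positive near $0$ and has at most one zero in $(0,1)$. Its integral over $[0,1]$ vanishes, and (6) follows.

Now define
$$I(g,y)=\int_0^y\Phi-gy+g^k .$$
For $0<g<1$, the equality case of Young's inequality and (6) give
$$I(g,Q(g))=g^k-V(g)<0.\tag{7}$$
Also $I(g,k)=k-1-kg+g^k>0$, and $\partial_yI=\Phi(y)-g>0$ for $y>Q(g)$. So $I(g,\cdot)$ has a unique zero $\Psi(g)$ in $(Q(g),k)$, and $\Psi$ is smooth.

We claim that $\Psi(g)>kg^{k-1}$. Otherwise, with $y=\Psi(g)$, the function $I(\cdot,y)$ is nondecreasing on $[g,1]$. Since $g<\Phi(y)<1$, this gives $I(\Phi(y),y)\ge0$, contrary to (7).

Let $g(x)$ be a maximal solution in $(0,1)$ of $g'=\Phi(\Psi(g))-g$, and put $\psi=\Psi(g)$. Implicit differentiation of $I(g,\psi)=0$ gives
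$$g'=\Phi(\psi)-g>0,\qquad \psi'=\psi-kg^{k-1}>0.\tag{8}$$
The function $g$ increases from $0$ to $1$. As $g\to1$, we have $\psi\to k$ because $\Psi>Q$. As $g\to0$, we have $\psi\to0$ because $I(0,y)>0$ for $y>0$. The points $(0,0)$ and $(1,k)$ are equilibria of the smooth system (8), so they are not reached in finite time. The solution is thus defined on all of $\mathbb R$.

Put $S=\Phi(\psi)$. By (8), its derivatives are smooth functions of $(g,\psi)\in[0,1]\times[0,k]$, so they are bounded. The equations $g'=S-g$ and $\psi'=\psi-kg^{k-1}$ each have a unique bounded solution for a given bounded forcing term, and these solutions are given by (5). Finally, substituting $y=\psi(x)$,
$$\int S'\log\frac{\psi'}{S'}\,dx=-\int_0^k\Phi'\log\Phi'\,dy=\log c_k.\qquad\square$$

**Theorem 14.** *Fix $k\ge2$. If $m/n\to\infty$ and $m/n^2\to0$, then*
$$B_k(n,m)=\Big((c_k+o(1))\frac mn\Big)^n .$$
*Moreover, $c_k$ increases to $e$ as $k\to\infty$.*

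*Proof.* **Upper bound.** Put $\alpha=m/n$ and $z=e^{-\theta/\alpha}$, where $\theta>0$ is fixed. Let $d_x$ be the number of sets containing $x$, so that $\sum_xd_x\le km$. Counting vectors satisfy $0\le v_x\le d_x$ and $\sum_xv_x=m$. The function $d\mapsto\log(1-z^{d+1})$ is increasing and concave, so their number is at most
$$z^{-m}\prod_x\frac{1-z^{d_x+1}}{1-z}\le\Big(e^\theta\,\frac{1-z^{k\alpha+1}}{1-z}\Big)^n=\Big((1+o(1))\,\alpha\int_0^ke^{\theta(1-y)}dy\Big)^n .$$
Take the infimum over $\theta>0$.

**Lower bound.** For $k=2$, apply Proposition 8 with $N=1$ and $\Omega=u^2$.

For $k\ge3$, take $S,g,\psi$ from Lemma 13 and fix $\eta\in(0,1)$. Given $N$, put $\delta=N^{-1/2}$ and $q=e^{-\delta}$, and define
$$G_j(u)=\sum_{\tau=j}^N(1-q)q^{\tau-j}u_\tau,\qquad \Omega(u)=\frac{1-\eta}N\sum_{j=1}^NG_j(u)^k+\frac\eta N\sum_{\tau=1}^Nu_\tau^2+\beta u_1 .$$
Here $\beta\ge0$ is chosen so that $\Omega(1,\dots,1)=1$, which is possible because $G_j(1,\dots,1)\le1$. Apply Proposition 8 with $u_\tau(t)=S(t-\delta\tau)$. We have
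$$\psi_\tau'(t)=2\eta\,u_\tau'(t)+(1-\eta)\sum_{j\le\tau}(1-q)q^{\tau-j}\,k(k-1)\,G_j(u(t))^{k-2}\,\frac{d}{dt}G_j(u(t)).\tag{9}$$

Fix $\xi\in(0,1)$ and $x\in\mathbb R$. Put $\tau=\lceil\xi N\rceil$ and $t=x+\delta\tau$, and let $N\to\infty$. Then $\delta\to0$, while $\delta\tau$ and $\delta(N-\tau)$ tend to infinity.

Since $S$ and $S'$ are bounded and Lipschitz, convergence of Riemann sums gives, uniformly in $j\le\tau$,
$$G_j(u(t))=g\big(x+\delta(\tau-j)\big)+o(1),\qquad \frac d{dt}G_j(u(t))=g'\big(x+\delta(\tau-j)\big)+o(1).$$
The sum in (9) is in turn a Riemann sum for the derivative of the second integral in (5). Therefore
$$\psi_\tau'(x+\delta\tau)\longrightarrow2\eta S'(x)+(1-\eta)\psi'(x).$$

The right side of (2) equals
$$\int_0^1\!\!\int_{\mathbb R}S'(x)\log\frac{\psi'_{\lceil\xi N\rceil}\big(x+\delta\lceil\xi N\rceil\big)}{S'(x)}\,dx\,d\xi .$$
By (9), the logarithm is at least $\log(2\eta)$. Fatou's lemma and Lemma 13 show that the lower limit of this expression, as $N\to\infty$, is at least $\log c_k+\log(1-\eta)$. The left side of (2) does not depend on $N$ or $\eta$, so letting $\eta\to0$ proves the lower bound.

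**The limit of $c_k$.** The definition shows that $c_k$ is increasing, and the choice $\theta=1$ gives $c_k\le e$. The families in the proof of Corollary 9 are $k$-additive. Comparing them with the upper bound above gives
$$\log c_k\ge\int_0^1\log(1+u+\dots+u^{k-2})\,du\longrightarrow1.\qquad\square$$

The case $k=2$ concerns acyclic orientations of graphs. It is included for comparison, and we claim no novelty for it; see [9] for finer bounds on graphs.

## 6. Conclusions

Counting vectors give the correct growth of the maximal number of extreme points of a belief function throughout the subquadratic range of $m$, and they overestimate it exponentially beyond that range. For $k$-additive belief functions with a superlinear but subquadratic number of focal sets, the same count, restricted by the number of focal sets containing each element, is again sharp. In that range, focal sets of size at most three already give the base $2.52\,m/n$, against $2m/n$ for pairs and $em/n$ without any restriction.

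The results are asymptotic, and the constructions are probabilistic. We have not determined the subexponential factor in Theorem 11. The exact exponential rate also remains open for $m\sim\beta n^2$ with $0<\beta<1/2$, and for $k$-additive belief functions with a linear number of focal sets. The first of these two ranges leads up to the point where all pairs can be focal and the maximum becomes $n!$.
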